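# Strong consistency of the Bayes factor in regression: random versus fixed designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Bayes factor between a linear model and a partially linear alternative remains reliable when it is monitored along the whole sequence of observations. The answer depends on the design. For i.i.d. covariates we prove an asymptotic maximal inequality of Ville's type, valid at every null parameter and uniform over all priors on the nonparametric component. It requires a bound on the parametric prior density but no invariance, and it implies almost sure consistency. For a fixed design both conclusions fail. Given any regular design with distinct points and any null parameter, we construct a prior whose Bayes factor is consistent in probability, although its evidence against the true model is almost surely unbounded. The positive result rests on a noise stability inequality for exchangeable Gaussian mixtures.

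*Keywords*: Almost sure consistency, Bayes factor, Noise stability, Optional stopping, Partially linear models

## 1 Introduction

Let $y^n=(y_1,\dots,y_n)$ be responses observed at covariates $w_i=(d_i,x_i)\in[-1,1]^p\times[0,1]^q$, and put $z_i=(1,d_i^\top)^\top$. The two competing models are

$$\mathcal M_0:\ y_i=z_i^\top\gamma+\sigma\epsilon_i,\qquad \mathcal M_1:\ y_i=z_i^\top\gamma+f(x_i)+\sigma\epsilon_i,\tag{1.1}$$

with independent standard normal errors. We write $v=\sigma^2$, $\theta=(\gamma,v)\in\Theta=\mathbb R^{p+1}\times(0,\infty)$ and $\lambda=(\gamma,f,v)$. Under $\mathcal M_0$, $\theta$ has prior $\pi_0$. Under $\mathcal M_1$, the prior $\pi_1$ is the product of a prior $\pi_p$ on $(\gamma,v)$ and a prior $\pi_f$ on $f$. If $p^n_\theta$ and $p^n_\lambda$ are the densities of $y^n$ given the covariates, the Bayes factor against $\mathcal M_0$ is

$$B_{10}(n)=\frac{m_1(y^n)}{m_0(y^n)},\qquad m_0=\int p^n_\theta\,d\pi_0,\qquad m_1=\int p^n_\lambda\,d\pi_1 .$$

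Rousseau and Choi (2012) give entropy and prior mass conditions under which, for a random design, every compact $K\subset\Theta$ and every $t>0$,

$$\lim_{n\to\infty}\ \sup_{\theta_0\in K}P_{\theta_0}[B_{10}(n)>t]=0.\tag{1.2}$$

This concerns one sample size at a time. It does not exclude that an observer who waits will see arbitrarily strong evidence for the wrong model. We therefore ask whether

$$\lim_{N\to\infty}\ \sup_{\theta_0\in K}P_{\theta_0}\Big[\sup_{n\ge N}B_{10}(n)>t\Big]=0,\tag{1.3}$$

and whether the probability in (1.3) can be bounded without knowing $\pi_f$.

The results of Ghosal et al. (2008), McVinish et al. (2009) and Choi et al. (2009) on nested models also concern convergence in probability; see Chib and Kuffner (2016) for a review. Walker et al. (2004) and Chatterjee et al. (2020) obtain the almost sure limit of $n^{-1}\log B_{10}(n)$. This settles consistency under the alternative, but the limit is zero under a nested null. For a point null, $B_{10}$ is a martingale, so the inequality of Ville (1939) applies, and almost sure consistency follows from Doob's theorem (Dass and Lee, 2004). For a composite null, these arguments control only a $\pi_0$-average or $\pi_0$-almost every $\theta_0$.

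Guarantees at every $\theta_0$ are known in the invariant case, where the prior is placed on $f/\sigma$ and both models use the right Haar prior on $\theta$. See Lai (1976), Berger et al. (1998), Hendriksen et al. (2021) and, for linear models, Lindon et al. (2024). The priors of Rousseau and Choi are not of this kind, since $f$ is independent of $\sigma$. The distinction matters because a rough $f$ can pass for noise and take over part of the variance.

In this paper we show that the answer is determined by the design. Section 2 gives a general inequality for exchangeable Gaussian mixtures. In Section 3 we deduce that, for a random design, the probability in (1.3) is asymptotically at most $2\|\pi_p\|_\infty/(t\,\pi_0(\theta_0))$, uniformly over all $\pi_f$. Hence (1.3) holds whenever $\pi_f$ does not charge the linear model. We then show that, for a fixed design, (1.2) can hold while $\limsup_n B_{10}(n)=\infty$ almost surely. Section 4 contains some concluding comments, and the proof of the maximal inequality is given in the Appendix.

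## 2 General Theorem

We denote by $\phi(\cdot\,;b,v)$ the normal density with mean $b$ and variance $v$, and by $\phi$ the standard one. Throughout, $c$ and $C$ are positive constants that may change from line to line.

Let $w_1,w_2,\dots$ be i.i.d. Under $P_0$, let the $y_i$ be i.i.d. standard normal and independent of the $w_i$. Let $\Pi$ be a measure of total mass at most one on pairs $(\psi,v)$, where $\psi$ is a real function of $w$ and $(\psi,w)\mapsto\psi(w)$ is measurable.

**Assumption A.** There is $a\in(0,1/2]$ such that $v\ge 2a$ for $\Pi$-almost all $(\psi,v)$.

For $|\delta|\le a$, define

$$J_n^\delta(y^n)=\int\prod_{i=1}^n\frac{1}{\phi(y_i)}\,\phi\Big(y_i;\frac{\psi(w_i)}{\sqrt{1+\delta}},\frac{v+\delta}{1+\delta}\Big)\,d\Pi(\psi,v).\tag{2.1}$$

This is the marginal likelihood ratio obtained by adding $\delta$ to the noise variance and dividing the responses by $\sqrt{1+\delta}$.

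**Theorem 1.** *Under Assumption A, for all $N\ge1$ and $|\delta|\le a$,*

$$\frac1N\sum_{n=1}^N E_0\big|(J^\delta_n)^{1-a}-(J^0_n)^{1-a}\big|\le C\,|\delta|^{1/2}N^{1/6}a^{-5/6},$$

*where $C$ is an absolute constant.*

Nothing is assumed about the functions $\psi$. The bound is a negative power of $N$ when $\delta$ is of order $N^{-1/2}$, the accuracy with which a variance can be estimated. We first prove a one-dimensional inequality, in which $\|\cdot\|$ is the norm of $L^2(\phi)$.

**Lemma 1.** *Let $h=r\phi$ be a probability mixture of normal densities with variances at least $a/2$, and let $g=r^{(1-a)/2}$. Then for all $L\ge3$,*

$$\|g'\|^2\le \frac La\,(1-\|g\|^2)+\frac{C}{L^2a^3}.$$

*Proof.* Since $\int r\phi=1$, Hölder's inequality gives $\|g\|\le1$ and $\|g\|^2\le(\int g\phi)^{2a/(1+a)}$. Therefore

$$\operatorname{Var}_\phi(g)\le\|g\|^2\big(1-\|g\|^{2/a}\big)\le(1-\|g\|^2)/a .$$

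Put $\Gamma=\sum_{i=1}^3|h^{(i)}/h|^{1/i}$. The ratio $h^{(i)}/h$ is the conditional expectation, given $y$, of the same ratio for the normal components. Jensen's inequality thus yields $\int\Gamma^{12}h\le Ca^{-6}$. Differentiation gives $|g'''|\le Cg\,(1+|y|+\Gamma)^3$. By Hölder's inequality and $a\le 1/2$,

$$\|g'''\|^2\le C\Big(\int(1+|y|)^{6/a}\phi\Big)^{a}+C\Big(\int\Gamma^{6/(1-a)}h\Big)^{1-a}\le Ca^{-3}.$$

If $g_l$ are the Hermite coefficients of $g$, then $\|g'\|^2=\sum l g_l^2$ and $\|g'''\|^2=\sum l(l-1)(l-2)g_l^2$. Splitting the first sum at $l=L$ gives $\|g'\|^2\le L\operatorname{Var}_\phi(g)+CL^{-2}\|g'''\|^2$. □

We now prove Theorem 1. The first step bounds the total influence of the observations by an increment in $n$, in the spirit of the use of Russo's formula in the study of thresholds (Friedgut, 1999). The second uses standard properties of the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014).

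*Proof.* Assume $\Pi\neq0$. Let $u_n^\delta=(J_n^\delta)^{(1-a)/2}$ and $I_n(\delta)=E_0|\nabla u_n^\delta|^2$, the gradient being taken in $y^n$. Note that $E_0(u^\delta_n)^2\le1$. Since $u_n^\delta$ is a symmetric function of the i.i.d. pairs $(w_i,y_i)$,

$$I_n(\delta)=n\,E_0(\partial u_n^\delta/\partial y_n)^2.\tag{2.2}$$

As a function of $y_n$, the ratio $r=J^\delta_n/J^\delta_{n-1}$ satisfies the hypothesis of Lemma 1. Hence

$$\frac{I_n(\delta)}n\le\frac La\big[E_0(u^\delta_{n-1})^2-E_0(u^\delta_n)^2\big]+\frac C{L^2a^3}.$$

Summing over $n$ and taking $L=3N^{1/3}a^{-2/3}$, we obtain

$$\frac1N\sum_{n=1}^NI_n(\delta)\le CN^{1/3}a^{-5/3}\qquad\text{for all }|\delta|\le a.\tag{2.3}$$

Let $T_s$ be the Ornstein–Uhlenbeck semigroup on $\mathbb R^n$ and $\mathcal L$ its generator. Define $\delta(s)$ by $1+\delta(s)=(1+\min(\delta,0))e^{2s}$. Then $\delta(s_1)=\max(\delta,0)$ for some $s_1\le|\delta|$, and $J_n^{\delta(s)}=T_sJ_n^{\delta(0)}$. The function $G_s=(u_n^{\delta(s)})^2$ satisfies

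$$\partial_sG_s=\mathcal LG_s+\frac{4a}{1-a}|\nabla u_n^{\delta(s)}|^2 .$$

Integrate this identity against a smooth cutoff $\chi_R(y)=\chi(y/R)$ and let $R\to\infty$. The term in $\mathcal L$ disappears, because $\mathcal L\chi_R$ is uniformly bounded and tends to zero pointwise. Since $G_{s_1}\ge T_{s_1}G_0$ by concavity, this gives

$$E_0|G_{s_1}-T_{s_1}G_0|=E_0G_{s_1}-E_0G_0\le4\int_0^{s_1}I_n(\delta(s))\,ds.$$

Next let $Y,Y'$ be standard normal vectors with correlation $e^{-s_1}$, and put $u=u_n^{\delta(0)}$. We have $E(u(Y)-u(Y'))^2\le2s_1I_n(\delta(0))$. By the Cauchy–Schwarz inequality,

$$E_0|T_{s_1}G_0-G_0|\le E|u(Y)^2-u(Y')^2|\le2\sqrt{2s_1I_n(\delta(0))}.$$

By (2.3), the average in the theorem is at most $C(b+\sqrt b)$ with $b=|\delta|N^{1/3}a^{-5/3}$. It is also at most $2$, and hence at most $C\sqrt b$. □

## 3 Application to the partially linear model

We return to (1.1). Let $\mu$ be a distribution for $w=(d,x)$ such that $V=\int zz^\top d\mu$ is positive definite. As in Rousseau and Choi (2012), the departure of $f$ from the null model is measured by

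$$H(f)=\inf_\gamma\int\big(f(x)-z^\top\gamma\big)^2d\mu .$$

Let $Z$ be the matrix with rows $z_1^\top,\dots,z_n^\top$, let $\hat\theta=(\hat\gamma,\hat v)$ be the maximum likelihood estimator in $\mathcal M_0$, and put $k=p+2$. We identify $\pi_0$ and $\pi_p$ with their densities with respect to $d\gamma\,dv$.

CONDITION (P) (Parametric priors): $\pi_0$ and $\pi_p$ are positive, continuous and bounded on $\Theta$, and $\pi_p(\gamma,v)\le Cv^\rho$ for some $\rho>0$.

The conjugate normal–inverse Gamma prior satisfies (P). So does any positive, continuous and bounded density on $\gamma$, combined with an independent inverse Gamma, log-normal, or Gamma prior of shape greater than one on $v$. We set

$$\kappa(\theta_0)=\|\pi_p\|_\infty/\pi_0(\theta_0).$$

Replacing $y_i$ by $(y_i-z_i^\top\gamma_0)/\sigma_0$ and $f$ by $f/\sigma_0$, and transforming the priors accordingly, preserves $B_{10}$, $\kappa$ and (P). In the proofs we may therefore take $\theta_0=(0,1)$. We then write $P_0$ and $p_0^n$ for $P_{\theta_0}$ and $p^n_{\theta_0}$.

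### 3.1 Random design

Here the $w_i$ are i.i.d. from $\mu$, and $\pi_f$ is any Borel probability measure on the $L^2(\mu)$ functions of $x$. We fix a jointly measurable version of $(f,x)\mapsto f(x)$. The symbols $P_\theta$ and $P_\lambda$ also denote the law of one observation $(w,y)$.

**Theorem 2.** *Under Condition (P), for every compact $K\subset\Theta$ and every $t>0$,*

$$P_{\theta_0}\Big[\sup_{n\ge N}B_{10}(n)>t\Big]\le\frac{2\kappa(\theta_0)}t+o(1)\qquad\text{as }N\to\infty,$$

*where the $o(1)$ term is uniform over $\theta_0\in K$ and over all priors $\pi_f$.*

The proof is given in the Appendix (Section 5).

**Corollary 1.** *If (P) holds and $\pi_f[H(f)=0]=0$, then (1.3) holds. In particular, $B_{10}(n)\to0$ almost surely under every $\theta_0\in\Theta$.*

*Proof.* Given $\varepsilon>0$, choose an $L^2$-compact set $\mathcal C\subset\{H>0\}$ with $\pi_f(\mathcal C^c)\le\varepsilon$. Write $B_{10}=B'+B''$ for the contributions of $\mathcal C$ and $\mathcal C^c$. Theorem 2, applied to $\pi_f(\cdot\mid\mathcal C^c)$, gives

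$$P_{\theta_0}\Big[\sup_{n\ge N}B''(n)>t/2\Big]\le4\varepsilon\kappa(\theta_0)/t+o(1).$$

No $P_\theta$ lies in the weak closure of $\mathcal P=\{P_\lambda:f\in\mathcal C\}$. Indeed, if $P_{\lambda_l}\to P_\theta$, tightness forces $(\gamma_l,v_l)$ to be bounded. A limit point $(\gamma,f,v)$, with $v\ge0$, would then satisfy $f\in\mathcal C$ and $E_\theta[y\mid w]=z^\top\gamma+f(x)$, so that $H(f)=0$.

Finitely many bounded continuous functions therefore separate $\mathcal P$ from all $P_{\theta_0}$ with $\theta_0$ near $\theta$. Hoeffding's inequality gives tests with both errors at most $Ce^{-cn}$. Cover $K$ by finitely many such neighbourhoods. By Markov's inequality, the numerator of $B'(n)$ is at most $e^{-cn/2}p^n_{\theta_0}$ outside an event of probability $Ce^{-cn/2}$. By (5.4) below, $m_0\ge cn^{-k/2}p^n_{\theta_0}$ outside events of summable probability, uniformly on $K$. Hence $B'$ satisfies (1.3), and we let $\varepsilon\to0$. □

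**Remark 1.** Theorem 2 needs some bound on $\pi_p$ near $v=0$. Suppose that $x$ has no atoms and that $\pi_p\to\infty$ at $(0,0)$, as happens with a half-normal prior on $\sigma$. Let $f$ take independent $\mathcal N(0,1)$ values on the cells of a partition, fine enough to separate $x_1,\dots,x_n$ with probability tending to one. On that event $m_1=\int p^n_{\gamma,1+v}\,\pi_p(\gamma,v)\,d\gamma\,dv$. The region $\|\gamma\|,v\le n^{-1/2}$ alone makes $B_{10}(n)\to\infty$ in $P_0$-probability along this sequence of priors.

### 3.2 Fixed design

CONDITION (D) (Design): the $w_i$ are deterministic, the $x_i$ are distinct, the empirical distribution of $w_1,\dots,w_n$ converges weakly to $\mu$, and $x$ has no atoms under $\mu$.

When $x$ has no atoms, almost every realization of a random design satisfies (D).

**Theorem 3.** *Assume (P) and (D), and let $\theta_0\in\Theta$. There is a prior $\pi_f$ with full support in $C([0,1]^q)$, carried by countably many polynomials with $H(f)>0$, such that (1.2) holds for all $K$ and $t$, while*

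$$\limsup_{n\to\infty}B_{10}(n)=\infty\qquad P_{\theta_0}\text{-almost surely.}$$

Thus the rule that samples until $B_{10}>t$ stops with probability one, however large $t$ is.

As in the counterexample of Barron et al. (1999), the prior imitates the true distribution. We cut the observations into blocks and draw the values of $f$ on each block from a random Gaussian codebook. The codebook is slightly larger than is needed to imitate noise. At the end of a block, the marginal likelihood has lost almost nothing. Shortly before the end, however, one codeword may have a large likelihood at a slightly smaller variance.

Consider one block, with observations indexed $1,\dots,m$ and $y_i$ i.i.d. $\mathcal N(0,1)$. Fix $\omega\ge1$ and put

$$M=\big\lceil2^{m/2}e^{\omega\sqrt{m/2}}\big\rceil,\qquad m'=m-\lceil m^{2/3}\rceil .$$

Independently of $y$, draw $M$ independent codewords $F\in\mathbb R^m$ with i.i.d. $\mathcal N(0,1/2)$ coordinates. For a codeword $F$, let $e_i=\sqrt2(y_i-F_i)$ and

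$$\xi_s=\sum_{i\le s}\frac{y_i^2-1}{\sqrt{2m}},\qquad\zeta_s=\sum_{i\le s}\frac{e_i^2-1}{\sqrt{2m}},\qquad L_s=\prod_{i\le s}\frac{\phi(y_i;F_i,1/2)}{\phi(y_i)}=2^{s/2}e^{\sqrt{m/2}\,(\xi_s-\zeta_s)}.$$

Let $U$ be the average of $L_m$ over the codewords. Let $\mathcal E$ be the event that

$$|\xi_{m'}|\le1,\qquad\Big\|\sum_{i\le m'}z_iy_i\Big\|^2\le10(p+1)m,\tag{3.1}$$

and that some codeword and some $s\in[m',m]$ satisfy

$$L_s\ge e^{-\omega^2/3}M,\qquad-\omega-4\le\zeta_s\le-\omega-1.\tag{3.2}$$

**Lemma 2.** *There is an absolute constant $C$ such that, for every $\omega\ge1$ and all sufficiently large $m$,*

$$E(1-U)^+\le e^{-\omega^2/2},\qquad P(\mathcal E)\ge e^{-\omega^2/3-C\omega}.$$

The first bound follows from the usual truncation argument for random codebooks and the random energy model (Han and Verdú, 1993; Bovier et al., 2002). What we use is the gap between the two exponents.

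*Proof.* For one codeword, let $d\tilde P=L_m\,dP$. Under $\tilde P$, $y$ is still standard normal, and $e=(y+g)/\sqrt2$ with $g$ standard normal and independent of $y$. In particular, $\xi_m-\zeta_m$ is asymptotically $\mathcal N(0,1)$.

Given $y$, the average of $L_m\mathbb 1\{L_m\le M/m\}$ over the codewords has mean $\tilde P(L_m\le M/m\mid y)$ and variance at most $1/m$. Hence

$$E(1-U)^+\le\tilde P(L_m>M/m)+m^{-1/2}\longrightarrow1-\Phi(\omega)\le\tfrac12e^{-\omega^2/2}.$$

For the second bound, write $e_i^2-1=(y_i^2-1)/2+y_ig_i+(g_i^2-1)/2$. By rotation invariance of $g$, the $\tilde P$-conditional law of $\zeta_{m'}-\xi_{m'}/2$ given $y$ converges to $\mathcal N(0,3/4)$, uniformly on $|\xi_{m'}|\le1$. On that set, for large $m$,

$$q_0:=\tilde P(-\omega-3\le\zeta_{m'}\le-\omega-2\mid y)\ge e^{-2\omega^2/3-C\omega}.$$

Note that $q_0$ depends only on $y^{m'}$.

Let $\tau$ be the first $s\ge m'$ with $L_s\ge e^{-\omega^2/3}M$. For a constant $C_0$, let $G$ be the event

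$$\zeta_{m'}\in[-\omega-3,-\omega-2],\quad\tau\le m,\quad\zeta_\tau\in[-\omega-4,-\omega-1],\quad L_\tau\le C_0e^{-\omega^2/3}M .$$

Condition on the first $m'$ pairs $(y_i,F_i)$, with $|\xi_{m'}|\le1$ and $\zeta_{m'}\in[-\omega-3,-\omega-2]$. Then $L_{m'}/M\to0$. By Kolmogorov's inequality, with $\tilde P$-probability tending to one, $\xi_s$ and $\zeta_s$ move by less than $1/4$ on $[m',m]$. In that case $\xi_m-\zeta_m\ge\omega+1/2$, so $\tau\le m$ and $\zeta_\tau$ lies in the required interval.

Under $\tilde P$, $\log L_s$ is a random walk whose increments have a fixed law, with positive mean and finite variance. By Lorden (1970), its expected overshoot is bounded uniformly in the level. So for an absolute $C_0$, the conditional probability of $G$ is at least $3/4$.

Thus $q_1=\tilde P(G\mid y)$ satisfies $q_1\le q_0$ and $E[q_1\mid y^{m'}]\ge3q_0/4$. It follows that $q_1\ge q_0/2$ with conditional probability at least $1/2$. Given $y$, the event $G$ is determined by $F_1,\dots,F_\tau$, so

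$$q_1=E[L_\tau\mathbb 1_G\mid y]\le C_0e^{-\omega^2/3}M\,P(G\mid y).$$

The codewords are independent given $y$. Hence at least one of them satisfies $G$ with conditional probability at least $1-\exp(-q_1e^{\omega^2/3}/C_0)$. Finally, (3.1) has probability at least $1/2$ for large $m$, by the central limit theorem and Chebyshev's inequality. □

We now prove Theorem 3.

*Proof.* Take $\theta_0=(0,1)$. We first show that, for any $t$, $N$ and $\varepsilon>0$, some prior on finitely many polynomials with $H>0$ satisfies

$$P_0\Big[\sup_{n\ge N}B_{10}(n)>t\Big]\ge1-\varepsilon.\tag{3.3}$$

Take $\ell=\lceil e^{2\omega^2/5}\rceil$ consecutive blocks with independent codebooks, and let $U_b$, $\mathcal E_b$ refer to block $b$. The prior chooses one codeword in each block, uniformly and independently, as the vector of values $f(x_i)$. Until the codebooks are fixed below, probabilities include their randomness.

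We claim the following, with $c_0>0$ independent of $\omega$ and $b$. Given the lengths of the earlier blocks, if the length $m$ of block $b$ is large enough, then outside an event of probability $\ell^{-2}$,

$$\mathcal E_b\ \Longrightarrow\ B_{10}(n)\ge c_0e^{\omega^2/6}\,U_1\cdots U_{b-1}\ \text{ for some }n\ge N\text{ in block }b.\tag{3.4}$$

To see this, take $F$ and $s$ as in (3.2), and let $n$ be the sample size at position $s$ of block $b$. Keeping only this codeword,

$$\frac{m_1}{p^n_0}\ge\frac1M\int\pi_p(\gamma,v)\,\Psi(\gamma,v)\prod_{i\le s}\frac{\phi(y_i;z_i^\top\gamma+F_i,v)}{\phi(y_i)}\,d\gamma\,dv .$$

Here $\Psi$ is the factor contributed by the earlier blocks. It is positive and continuous, it does not depend on $m$, and $\Psi(0,1/2)=U_1\cdots U_{b-1}$.

Restrict the integral to $\|\gamma\|\le m^{-1/2}$ and $v=(1-u\sqrt{2/m})/2$ with $u\in[\omega,\omega+1]$. This region has volume $cm^{-k/2}$. With probability tending to one as $m\to\infty$, we have $\pi_p\Psi\ge c\,\Psi(0,1/2)$ on it. At $\gamma=0$, a Taylor expansion shows that the product equals

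$$L_s\exp\{-u\zeta_s-u^2/2+o(1)\}\ge L_se^{\omega^2/2}.$$

A nonzero $\gamma$ multiplies it by the exponential of a linear form in $\gamma$ and by a factor at least $e^{-C}$. Jensen's inequality on the ball therefore gives

$$m_1/p^n_0\ge c\,m^{-k/2}e^{\omega^2/6}\,U_1\cdots U_{b-1}.$$

For the denominator, consider the sums $\sum z_iy_i$ and $\sum(y_i^2-1)$ over the whole sample. The earlier blocks and the positions after $m'$ contribute $o_P(\sqrt m)$ to them, uniformly in $s$. By (3.1), $\|\hat\theta-\theta_0\|\le Cn^{-1/2}$ outside an event of probability tending to zero. Then

$$m_0\le\|\pi_0\|_\infty\int p^n_\theta\,d\gamma\,dv\le Cn^{-k/2}p^n_{\hat\theta}\le Cm^{-k/2}p^n_0 .$$

This proves (3.4).

Choose the block lengths successively so that (3.4) holds. The events $\mathcal E_b$ are independent, and $U_1\cdots U_{b-1}\ge1-\sum_{i\le\ell}(1-U_i)^+$. By Lemma 2, the probability that $B_{10}(n)<c_0e^{\omega^2/6}/2$ for all $n\ge N$ in these blocks is at most

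$$\big(1-e^{-\omega^2/3-C\omega}\big)^\ell+\ell^{-1}+2\ell e^{-\omega^2/2}.$$

This tends to zero as $\omega\to\infty$, because $1/3<2/5<1/2$. By Fubini's theorem, the same bound holds for some deterministic codebooks.

Each resulting vector of values is interpolated by a polynomial, which we can choose with $H(f)>0$. Indeed, the polynomials vanishing at finitely many points form an infinite-dimensional subspace of $L^2(\mu)$, whereas $\{H=0\}$ is finite-dimensional. This proves (3.3).

For $l\ge1$, let $\pi^{(l)}$ satisfy (3.3) with $(t,N,\varepsilon)=(4^l,l,2^{-l})$. Let $\pi^{(0)}$ charge every point of a countable dense set of polynomials with $H>0$, and put $\pi_f=\sum_{l\ge0}2^{-l-1}\pi^{(l)}$. Since $B_{10}$ is linear in $\pi_f$, the Borel–Cantelli lemma gives $\limsup_nB_{10}(n)=\infty$ almost surely.

It remains to check (1.2). Let $P^\perp$ be the projection on the orthogonal complement of the columns of $Z$, and let $f^n=(f(x_i))_{i\le n}$. For large $n$,

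$$X_n(f):=\frac{\int p^n_{\gamma,f,v}\,d\gamma\,dv}{\int p^n_{\gamma,v}\,d\gamma\,dv}=\Big(\frac{\|P^\perp y^n\|}{\|P^\perp(y^n-f^n)\|}\Big)^{n-p-3}.$$

The flat-prior posterior in $\mathcal M_0$ is consistent. Hence $B_{10}(n)\le2\kappa(\theta)\int X_n\,d\pi_f$ with $P_\theta$-probability tending to one, uniformly on compact sets.

In dimension $r\ge3$, Newton's theorem says that the mean of $\|u-b\|^{2-r}$ over the sphere $\|u\|=R$ is $\max(R,\|b\|)^{2-r}$. Taking $r=n-p-1$ gives $E_\theta X_n(f)\le1$. For each atom $f$ we have $\|P^\perp f^n\|^2/n\to H(f)>0$, so $X_n(f)\to0$ in probability, uniformly on compact sets. Splitting $\pi_f$ into finitely many atoms and a remainder of small mass yields (1.2). □

**Remark 2.** Corollary 1 and Theorem 3 differ in the order of the quantifiers. Fix $\theta_0$ and suppose that $x$ has no atoms. For each prior not charging $\{H=0\}$, almost every design sequence gives almost sure consistency. Yet for almost every design sequence, some such prior does not.

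## 4 Discussion

We have studied the whole trajectory of the Bayes factor in the partially linear model. With i.i.d. covariates, a bound on the parametric prior controls that trajectory uniformly over all nonparametric priors. With a fixed design, consistency in probability gives no such control.

The source of the difference is (2.2). Under exchangeability, a marginal likelihood can be sensitive to the noise level only if it is also sensitive to the next observation, and the total sensitivity to new observations is bounded. A fixed design allows a prior to treat successive blocks differently, and so to use the same prior mass many times.

The prior of Theorem 3 is tailored to the design and to $\theta_0$, and we do not suggest that standard Gaussian process priors behave in this way. Two points remain open. We do not know whether the factor $2$ in Theorem 2 can be replaced by $1$, nor whether $\rho=0$ can be allowed in Condition (P).

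## 5 Appendix: Proof of Theorem 2

We take $\theta_0=(0,1)$ and write $\kappa=\kappa(\theta_0)$. The transformed priors satisfy (P), and are continuous at $(0,1)$, uniformly over the original $\theta_0\in K$. All constants and $o(1)$ terms below are therefore uniform over $K$, and none depends on $\pi_f$. The indices $n$ and $j$ are assumed large. A quantity is called *negligible* if it is $O(n^{-b})$ for every $b$. Put $\eta_n=n^{-1/2}\log n$.

We first bound $B_{10}$ by a localized process $A$. We then show that $A$ is close to an invariant martingale $S$ along a sequence of nearby times, and finally we control $A$ between these times.

### 5.1 Localization

Each $\theta$ acts on the responses by $\theta y^n=Z\gamma+\sqrt v\,y^n$. For laws of $(w,y)$, define

$$D(P,P')=\sup_{b\in\mathbb R^{p+1}}\Big\|\int z\,\mathbb 1\{y\le z^\top b\}\,d(P-P')\Big\|,\qquad\Delta(\lambda)=D(P_\lambda,P_0).$$

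The pseudometric $D$ is invariant under this action. It does not increase when independent noise is added to $y$, since $z$ contains an intercept.

Let $\mathbb P_n$ be the empirical law. The integrands form a bounded VC class, so $P[D(\mathbb P_n,P)>\eta_n]\le Cn^Ce^{-c\log^2n}$ uniformly in $P$ (van der Vaart and Wellner, 1996, Section 2.14). In particular,

$$\sup_PP[D(\mathbb P_n,P)>\eta_n]\ \text{ is negligible.}\tag{5.1}$$

Taking $b=\gamma$ and the inner product with $\gamma/\|\gamma\|$ gives $D(P_\theta,P_0)\ge c\min(1,\|\gamma\|)$. Taking $z^\top b=z^\top\gamma+\sqrt v$ gives $D(P_\theta,P_0)\ge|\Phi(\sqrt v)-\Phi(1)|-C\|\gamma\|$. Hence there is $C_1\ge2$ such that, for small $\eta$,

$$D(P_\theta,P_0)\le6\eta\ \Longrightarrow\ \|\theta-\theta_0\|\le C_1\eta.\tag{5.2}$$

Let $\lambda=(\gamma,f,v)$ and $\lambda'=(\gamma',f,v')$ with $v'\ge v$. Add to $y$ the shift $z^\top(\gamma'-\gamma)$ and an independent $\mathcal N(0,v'-v)$ variable. This maps $P_\lambda$ to $P_{\lambda'}$ and $P_0$ to $P_\theta$, where $\theta=(\gamma'-\gamma,1+v'-v)$. Thus $D(P_\theta,P_0)\le\Delta(\lambda)+\Delta(\lambda')$. By (5.2), if this sum is at most $6\eta$, then $\|(\gamma'-\gamma,v'-v)\|\le C_1\eta$.

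Put $\Delta_f=\inf_{\gamma,v}\Delta(\gamma,f,v)$. By continuity, the infimum may be taken over an enumeration of the rational points of $\Theta$. We define a measurable centre $\lambda_f=(\gamma_f,f,v_f)$ as follows.

- If $\Delta_f>0$, take the first rational point with $\Delta\le2\Delta_f$.
- If $\Delta_f=0$, take the limit as $l\to\infty$ of the first rational points with $\Delta\le1/l$. These form a Cauchy sequence by the preceding paragraph.

Then $\Delta(\lambda_f)\le2\Delta_f$ whenever $v_f>0$, and for small $\eta$,

$$\Delta(\gamma,f,v)\le2\eta\ \Longrightarrow\ \|(\gamma-\gamma_f,v-v_f)\|\le C_1\eta.\tag{5.3}$$

Let $\nu(d\theta)=d\gamma\,dv/v$ be the right Haar measure, with marginal density $m_\nu$ and posterior $\nu(\cdot\mid y^n)$. When $Z$ has full rank, this posterior is given by $n\hat v/v\sim\chi^2_{n-p-1}$ and $\gamma\mid v\sim\mathcal N(\hat\gamma,v(Z^\top Z)^{-1})$. Define

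$$\Omega_n=\{D(\mathbb P_n,P_0)\le\eta_n,\ Z^\top Z\ge nV/2,\ \|\hat\theta-\theta_0\|\le\eta_n\}.$$

Then $P_0(\Omega_n^c)$ is negligible. On $\Omega_n$, the posterior probability $\nu(\|\theta-\theta_0\|>2\eta_n\mid y^n)$ is negligible, and $\log(p^n_{\hat\theta}/p^n_\theta)\le Cn\|\theta-\hat\theta\|^2$ for $\theta$ near $\theta_0$. Consequently, on $\Omega_n$,

$$m_\nu\ge cn^{-k/2}p^n_0,\qquad m_0\ge(1-o(1))\,\pi_0(\theta_0)\,m_\nu.\tag{5.4}$$

Now set $N_j=j^{72}$, $a_j=j^{-3}$, $\bar\eta_j=\eta_{N_j}$ and

$$\mathcal C_j=\{f:\Delta_f\le2\bar\eta_j,\ v_f\ge2a_j\},\qquad W_j=\{\theta:\|\theta-\theta_0\|\le C_1\bar\eta_j\}.$$

For a given $j$, define $J_n^\delta$ by (2.1), where $\Pi$ is the image of the restriction of $\pi_f$ to $\mathcal C_j$ under $f\mapsto(z^\top\gamma_f+f,\,v_f)$. Assumption A holds with $a=a_j$. For $\theta\in W_j$, put

$$R_n(\theta)=J_n^{v-1}(\theta^{-1}y^n)=\frac1{p^n_\theta}\int_{\mathcal C_j}p^n_{\gamma_f+\gamma,\,f,\,v_f+v-1}\,d\pi_f,\qquad A^j_n=\int_{W_j}R_n(\theta)\,\nu(d\theta\mid y^n).\tag{5.5}$$

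We set $A_n^j=0$ if $Z$ is rank deficient.

**Lemma 3.** *With $P_0$-probability tending to one as $j_0\to\infty$,*

$$B_{10}(n)\le(1+o(1))\,\kappa A^j_n+o(1)\qquad\text{for all }j\ge j_0\text{ and }N_j\le n\le N_{j+2},$$

*where the $o(1)$ terms are deterministic.*

*Proof.* We work on the events $\Omega_n$ and split the integral $m_1$ into three parts.

On $\{\Delta(\lambda)>2\eta_n\}$, the probability $P_\lambda(\Omega_n)$ is uniformly negligible by (5.1). By Markov's inequality and (5.4), this set contributes at most $1/n$ to $B_{10}(n)$, outside an event of negligible probability.

Next consider $\{\Delta(\lambda)\le2\eta_n,\ v\le3a_j\}$. For $M=2^l\le n\le2M$, this set is contained in

$$\Lambda_M=\{\Delta(\lambda)\le2\eta_M,\ v\le4M^{-1/24}\}.$$

By (5.3) and (P), $\pi_1(\Lambda_M)\le CM^{-\rho/24}\eta_M^k$. Ville's inequality gives

$$\sup_n\int_{\Lambda_M}\frac{p^n_\lambda}{p_0^n}\,d\pi_1\le M^{-\rho/48}\eta_M^k$$

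outside an event of probability $CM^{-\rho/48}$, which is summable in $l$. By (5.4), the contribution to $B_{10}(n)$ is at most $CM^{-\rho/48}\log^kM$.

On the remaining set, (5.3) shows that $f\in\mathcal C_j$ and $\lambda=(\gamma_f+\gamma,f,v_f+v-1)$ for some $(\gamma,v)\in W_j$. By (5.5), its contribution to $m_1$ is at most $\|\pi_p\|_\infty(1+C_1\bar\eta_j)\,m_\nu A_n^j$. We conclude with (5.4). □

### 5.2 Comparison with an invariant martingale

Let $\mathcal F_n$ be generated by $y^n$ and the whole design sequence. Let $\mathcal G_n\subset\mathcal F_n$ consist of the events invariant under the action of $\Theta$. These $\sigma$-fields increase with $n$. Define

$$S^j_n=E_0[J^0_n\mid\mathcal G_n],\qquad\text{so that }E_0S_n^j=\pi_f(\mathcal C_j).$$

Suppose that $Z$ has full rank and draw $\theta$ from $\nu(\cdot\mid y^n)$. By the explicit form of the posterior, $\theta^{-1}y^n$ is the sum of a standard normal vector in the column space of $Z$ and an independent $\chi_{n-p-1}$ multiple of the unit residual vector. This is the classical identity (see Berger et al., 1998)

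$$\theta^{-1}y^n\sim P_0(\cdot\mid\mathcal G_n).\tag{5.6}$$

Hence $S_n^j=\int_\Theta R^0_n(\theta)\,\nu(d\theta\mid y^n)$, where $R^0_n(\theta)=J_n^0(\theta^{-1}y^n)$.

**Lemma 4.** *There are deterministic times $n_j\in[N_j,N_{j+1})$ such that*

$$\varepsilon_j(n):=E_0\big[|A^j_n-S^j_n|\wedge1\big]\le Cj^{-2}\qquad\text{for }n=n_j\text{ and }n=n_{j+1}.$$

*Proof.* Let $N_j\le n\le N_{j+2}$ and $a=a_j$. By (5.4), for any $F\ge0$,

$$E_0\Big[\mathbb 1_{\Omega_n}\int F(\theta,y^n)\,\nu(d\theta\mid y^n)\Big]\le Cn^{k/2}\int E_\theta\big[\mathbb 1_{\Omega_n}F(\theta,y^n)\big]\,\nu(d\theta).\tag{5.7}$$

We first remove the part of $S_n^j$ outside $W_j$. For $F=R_n^0\,\mathbb 1_{W_j^c}$, the integral on the right of (5.7) equals

$$\int_{\mathcal C_j}E_{\lambda_f}\big[\nu\{\theta\notin W_j:\theta y^n\in\Omega_n\}\big]\,d\pi_f.$$

The $\nu$-measure here is bounded by a constant, because $\hat\theta(\theta y^n)=(\gamma+\sqrt v\hat\gamma,\,v\hat v)$. It vanishes if $D(\mathbb P_n,P_{\lambda_f})\le\eta_n$. Indeed, in that case $D(\mathbb P_n,P_0)\le5\bar\eta_j$. By invariance, $\theta y^n\in\Omega_n$ then implies $D(P_\theta,P_0)\le6\bar\eta_j$, and so $\theta\in W_j$ by (5.2). By (5.1), this part is negligible.

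We next show that, outside an event of probability $C/n$,

$$\sup_{\theta\in W_j}\max\big(R_n(\theta),R^0_n(\theta)\big)\le\exp(\log^3n).\tag{5.8}$$

Let $h_\delta=\int_{\mathcal C_j}p^n_{\gamma_f,f,v_f+\delta}\,d\pi_f$. Then

$$p_\theta^nR_n(\theta)=h_{v-1}(y^n-Z\gamma),\qquad p_\theta^nR^0_n(\theta)=v^{-n/2}h_0(\theta^{-1}y^n).$$

For $0<s<s'$, the Cauchy–Schwarz inequality gives

$$\phi(x;0,s)\le\sqrt{s'/s}\,\exp\Big\{\frac{(x-x')^2}{2(s'-s)}\Big\}\,\phi(x';0,s').$$

Hence $h_\delta(u)\le Ch_{\delta'}(u')$ whenever $|\delta|\le a$, $n^{-2}\le\delta'-\delta\le3n^{-2}$ and $\|u-u'\|_\infty\le n^{-2}$.

Take an $n^{-3}$-net of $W_j$ with at most $n^{3k}$ points, and let $\theta'$ be the net point nearest to $\theta$. On $\Omega_n$ we have $\|y^n\|\le2\sqrt n$. The two expressions above are therefore at most $C$ times

$$h_{v'-1+2n^{-2}}(y^n-Z\gamma')\qquad\text{and}\qquad(v')^{-n/2}h_{2n^{-2}}(\theta'^{-1}y^n),$$

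respectively. These are sub-probability densities in $y^n$. By Markov's inequality, their sum over the net is at most $n^{3k+1}p^n_0$ outside an event of probability $2/n$. Since $p_0^n/p^n_\theta\le\exp(C\log^2n)$ on $\Omega_n$ for $\theta\in W_j$, we obtain (5.8).

For $0\le x\le\exp(\log^3n)$ we have $|x-x^{1-a}|\le a+ax\log^3n$. On the event (5.8), therefore,

$$|R_n-R^0_n|\le\big|R_n^{1-a}-(R_n^0)^{1-a}\big|+2a+a(R_n+R^0_n)\log^3n\qquad\text{on }W_j.$$

Apply (5.7) to the right side. Under $P_\theta$, the vector $\theta^{-1}y^n$ is standard normal. Also $n^{k/2}\nu(W_j)\le C\log^kn$. Thus

$$\varepsilon_j(n)\le\frac Cn+Ca\log^{k+3}n+Cn^{k/2}\int_{W_j}E_0\big|(J_n^{v-1})^{1-a}-(J_n^0)^{1-a}\big|\,\nu(d\theta).$$

With $N=N_{j+2}$ and $|\delta|\le C_1\bar\eta_j$, the bound of Theorem 1 is at most

$$Cj^{-18+12+5/2}\sqrt{\log j}=Cj^{-7/2}\sqrt{\log j}.$$

There are $O(N_j/j)$ integers in $[N_j,N_{j+2}]$, so

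$$\sum_{n=N_j}^{N_{j+2}}\varepsilon_j(n)\le CN_j\,j^{-7/2}\log^{k+3}j\le CN_j\,j^{-3}.$$

The interval $[N_j,N_{j+1})$ contains at least $N_j/j$ integers. It suffices to let $n_j$ minimize $\varepsilon_{j-1}+\varepsilon_j$ over it. □

### 5.3 Control between the selected times

Define a probability $Q_j$ as follows. Draw the design and $y^{n_j}$ from $P_0$. Then draw $\theta$ from $\nu(\cdot\mid y^{n_j})$, and draw the later responses from $\mathcal M_0$ with parameter $\theta$. If $Z$ is rank deficient at time $n_j$, an event of negligible probability, take $\theta=\theta_0$. We use three properties of $Q_j$.

(a) On the full rank event, $(A_n^j)_{n\ge n_j}$ is a $Q_j$-martingale with respect to $(\mathcal F_n)$. Indeed, $Q_j$ has conditional densities $m_\nu(y^n)/m_\nu(y^{n_j})$, and $m_\nu A^j_n$ is a fixed mixture of product densities by (5.5).

(b) $Q_j$ and $P_0$ agree on $\mathcal F_{n_j}$, by construction. They also agree on $\mathcal G_{n_{j+1}}$, because by (5.6) the whole sequence $\theta^{-1}y$ has law $P_0$ under $Q_j$.

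(c) For every $\mathcal F_{n_{j+1}}$-measurable $F$ with values in $[0,1]$,

$$|E_{Q_j}F-E_0F|\le j^{-1/4}E_0F+Cj^{-2}.$$

To prove (c), let $\theta\in W_j$ and let $L_\theta$ be the likelihood ratio of $\theta$ to $\theta_0$ for the observations $n_j<i\le n_{j+1}$. We have $(n_{j+1}-n_j)\bar\eta_j^2\le Cj^{-1}\log^2j$. Given the design, $\log L_\theta$ is therefore a quadratic polynomial in Gaussian variables with second moment at most $Cj^{-1}\log^2j$, and $E_0L_\theta^{20}\le C$. The bound $|L_\theta-1|\le(1+L_\theta)|\log L_\theta|$ and the equivalence of moments of Gaussian polynomials give

$$E_0\big[|L_\theta-1|^{10}\mid\mathcal F_{n_j}\big]\le Cj^{-5}\log^{10}j .$$

Now use $|L_\theta-1|\le j^{-1/4}+j^{9/4}|L_\theta-1|^{10}$ and integrate over $\theta$. Since $Q_j(\theta\notin W_j)$ is negligible, (c) follows.

Fix $r>0$. Write $S_j=S^j_{n_j}$ and $S'_j=S^j_{n_{j+1}}$. Let $\varsigma$ be the first $j\ge j_0$ with $S_j\ge r$, and put

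$$\mathcal B_j=\Big\{\varsigma>j,\ \max_{n_j\le n\le n_{j+1}}A^j_n>2r\Big\}.$$

Let $\tau$ be the first $n\in[n_j,n_{j+1}]$ with $A^j_n>2r$, or $n_{j+1}$ if there is none. Then $r\mathbb 1_{\mathcal B_j}\le A^j_\tau\wedge2r-A^j_\tau\wedge r$. By (a), both $A^j_n\wedge2r$ and $A^j_n\wedge r$ are supermartingales. On the full rank event, optional sampling therefore gives

$$r\,Q_j(\mathcal B_j\mid\mathcal F_{n_j})\le A^j_{n_j}\wedge2r-E_{Q_j}\big[A^j_{n_{j+1}}\wedge r\mid\mathcal F_{n_j}\big].$$

Integrate this over $\{\varsigma>j\}\in\mathcal G_{n_j}$, on which $S_j<r$. Lemma 4 and (c) allow us to replace $A$ by $S$ at both ends, and (b) then allows us to replace $Q_j$ by $P_0$. We obtain

$$r\,Q_j(\mathcal B_j)\le E_0\big[\mathbb 1_{\varsigma>j}\,(S_j\wedge r-S'_j\wedge r)\big]+Cj^{-2}.\tag{5.9}$$

Since $S$ is linear in the prior, $S_{j+1}\le S'_j+Y_j$, where $Y_j\ge0$ and $E_0Y_j=\pi_f(\mathcal C_{j+1}\setminus\mathcal C_j)$. For each $f$, the set $\{j\ge j_0:f\in\mathcal C_j\}$ is an interval, because $\bar\eta_j$ and $a_j$ decrease. The sets $\mathcal C_{j_0}$ and $\mathcal C_{j+1}\setminus\mathcal C_j$, $j\ge j_0$, are therefore disjoint. Summing (5.9) and telescoping up to $\varsigma$,

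$$r\sum_{j\ge j_0}Q_j(\mathcal B_j)\le E_0S_{j_0}+\sum_{j\ge j_0}E_0Y_j-rP_0(\varsigma<\infty)+o(1)\le1-rP_0(\varsigma<\infty)+o(1).$$

By (c), as $j_0\to\infty$,

$$P_0\Big[\sup_{j\ge j_0}\ \max_{n_j\le n\le n_{j+1}}A^j_n>2r\Big]\le P_0(\varsigma<\infty)+\sum_{j\ge j_0}P_0(\mathcal B_j)\le\frac1r+o(1).$$

The intervals $[n_j,n_{j+1}]$, $j\ge j_0$, cover all $n\ge N_{j_0+1}$. Taking $2r=(1-\varepsilon)t/\kappa$ and applying Lemma 3 gives

$$P_0\Big[\sup_{n\ge N}B_{10}(n)>t\Big]\le\frac{2\kappa}{(1-\varepsilon)t}+o(1).$$

Since $\varepsilon\in(0,1)$ is arbitrary, Theorem 2 follows. □
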